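# The Minimax Regret of Replicable Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm is $\rho$-replicable if two runs with the same seed, on independent samples from an arbitrary sequence of loss distributions, take the same $T$ actions with probability at least $1-\rho$. For prediction with expert advice, the known lower and upper bounds on the expected regret of such algorithms are of order $\sqrt T/\rho$ and $T^{5/6}\rho^{-1/3}$. We show that the minimax rate is $\min\{\sqrt T/\rho^{2},\,T^{3/4}/\sqrt\rho,\,T\}$, up to logarithmic factors. For fixed $\rho$, replicability therefore leaves the square-root rate intact, and we prove the same for adversarial bandits. The algorithms offset the cost of slow, replicable decisions with negative regret earned on a small fraction of the seeds. Such cancellation is unavoidable: if only the positive part of the regret is counted, the minimax rate for small $\rho$ and a fixed number of experts is $\min\{T^{3/4}/\sqrt\rho,\,T\}$.

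## 1 Introduction

A sequential experiment is easiest to audit when a second team, using the same code and seed on fresh data, reaches the same decisions. Impagliazzo et al. (2022) formalized this requirement for batch learning, and Esfandiari et al. (2023) carried it over to stochastic bandits. In many applications, however, the environment drifts. Ahmadi, Bhandari and Blum (2024) therefore let an oblivious adversary choose a different loss distribution in every round, and require the whole action sequence to replicate.

The cost of this requirement has remained open. Ahmadi et al. give an algorithm for the experts problem with regret $\tilde O(T^{5/6}\rho^{-1/3})$, and a lower bound of order $\sqrt T/\rho$ up to logarithms. To our knowledge these are the best available bounds, and no square-root rate is known under bandit feedback. The difficulty is that the best action may change many times, and both runs must react to each change in exactly the same round.

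We close the gap by improving both sides. We begin with a replicable algorithm whose regret is $\tilde O(\sqrt T)$ plus a small multiple of the *tracking gain*, the amount by which a switching strategy can beat the best fixed action. A tracking algorithm has negative regret of about this size, so running one with probability $\rho/2$ cancels the extra term. A matching lower bound determines the dependence on $\rho$ and reveals a change of regime at $\rho=T^{-1/6}$. We then extend the square-root rate to bandits, where the exploration schedule must replicate as well. Finally, we find the rate when negative regret may not be used as an offset.

Recent work on replicable bandits treats stationary environments (Bollini et al., 2026; Deb and Banerjee, 2026). Our proofs draw on several earlier ideas. The keep-or-redraw step is the shrinking dartboard of Geulen et al. (2010), which Asi et al. (2023) used for privacy. Correlated sampling (Kleinberg and Tardos, 2002) is a standard route to replicability (Bun et al., 2023). Auer and Chiang (2016) use negative regret as a budget while monitoring discarded arms. The lower bound builds on the coin argument of Impagliazzo et al. (2022), and is related to the adaptive composition bound of Banihashem et al. (2026). Section 5 uses the random-walk perturbations of Devroye et al. (2013).

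Section 2 presents the basic algorithm and Section 3 the minimax rate. Section 4 treats bandits, Section 5 the positive part of the regret, and Section 6 the remaining questions. The proofs follow the references.

*Notation:* We write $[t]=\{1,\dots,t\}$, $\Lambda=\log(nT)$ and $d=\lfloor\log_2T\rfloor+1$. A dyadic interval is a set $\{(i-1)2^j+1,\dots,i2^j\}\subseteq[T]$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\Lambda$.

## 2 A Lazy Algorithm with Dyadic Charges

Let $n,T\ge2$. A loss table is a sequence $\ell_1,\dots,\ell_T\in[0,1]^n$. In round $t$ the learner picks $a_t\in[n]$. It then observes $\ell_t$ under full information, or only $\ell_t(a_t)$ under bandit feedback. Put $L_I(a)=\sum_{t\in I}\ell_t(a)$ and
$$
\mathrm{Reg}=\sum_{t=1}^T\ell_t(a_t)-\min_aL_{[T]}(a).
$$
Regret bounds hold for every fixed table, in expectation over the seed.

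**Definition 1** (Ahmadi et al., 2024). An algorithm is *$\rho$-replicable* if the following holds for all distributions $\mathcal D_1,\dots,\mathcal D_T$ on $[0,1]^n$. Two runs with the same random seed, on independent tables from $\mathcal D_1\otimes\dots\otimes\mathcal D_T$, produce the same $(a_1,\dots,a_T)$ with probability at least $1-\rho$.

For a fee $F>0$ and an interval $I$, let $V_I$ be the smallest cost of an action sequence on $I$ that pays its losses plus $F$ per switch. Define
$$
e_I(a)=L_I(a)-V_I\ge0,\qquad G_I=\min_ae_I(a).
$$
The *tracking gain* is $G^F=G_{[T]}$. It lies in $[0,T]$ and is nonincreasing in $F$.

We use two known tracking algorithms. Fixed Share (Herbster and Warmuth, 1998) has full information, and we give it mixing rate $1/T$ and learning rate $\sqrt{\Lambda/T}$. Exp3.S (Auer et al., 2002, Corollary 8.2) has bandit feedback. For every $k$, their expected losses exceed the loss of any sequence with $k$ switches by at most $(k+1)C_1\sqrt{T\Lambda}$ and $(k+1)C_1\sqrt{nT\Lambda}$, respectively. Here $C_1$ is a large absolute constant. Hence they satisfy
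$$
\mathbb E\,\mathrm{Reg}\le F-G^F \tag{1}
$$
for all $F\ge C_1\sqrt{T\Lambda}$ and all $F\ge C_1\sqrt{nT\Lambda}$, respectively.

Given $\varepsilon,\delta\in(0,1]$, set
$$
q=1+\frac{4\log n}{\varepsilon},\qquad K=\frac{C_2\Lambda^5\sqrt T}{\varepsilon^2\delta},\qquad A=\frac{\varepsilon K}{12qd^2}.
$$
The absolute constant $C_2$ is large. In particular, $A\ge2C_1\sqrt{T\Lambda}/\delta$.

Using the fee $A$, define the *charge* of an action on an interval by
$$
H_I(a)=\max_{\mathcal J}\sum_{J\in\mathcal J}\{e_J(a)-3A\},
$$
where $\mathcal J$ ranges over families of disjoint dyadic subintervals of $I$, including the empty family. Write $H_t=H_{[t]}$ and $H_0=0$. For a dyadic $I$ with halves $I'$ and $I''$, let $h_I=H_I-H_{I'}-H_{I''}$. For singletons, let $h_I=0$.

**Lemma 2.1.** *For every action $a$:*

1. *$0\le h_I(a)\le3A$, and $h_I(a)>0$ only if $e_I(a)>3A$.*
2. *$H_t(a)-H_{t-1}(a)$ is the sum of $h_I(a)$ over the dyadic $I$ ending at $t$.*
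3. *$0\le e_{[t]}(a)-H_t(a)\le3Ad$.*

Thus $H_t$ approximates the cumulative losses up to a shift common to all actions. It never decreases, and it moves only at the end of an interval on which the action was clearly beaten. The size of the move depends only on the data in that interval.

To *race* a distribution $p$ on $[n]$, take fresh standard exponential variables $\xi_a$ from the seed and output $\arg\min_a\xi_a/p(a)$.

**Algorithm $\mathrm{Lazy}(\varepsilon,\delta)$.** Let $w_t(a)=(K+H_t(a))^{-q}$, and let $p_{t+1}$ be proportional to $w_t$. Draw $a_1$ uniformly. After round $t$, keep $a_{t+1}=a_t$ if a fresh uniform variable is at most $w_t(a_t)/w_{t-1}(a_t)$. Otherwise redraw $a_{t+1}$ by racing $p_{t+1}$. All seed variables are indexed by the round.

Dynamic programming on the $d$ current dyadic intervals implements this in $O(n\log T)$ time per round.

**Theorem 2.2.** *$\mathrm{Lazy}(\varepsilon,\delta)$ is $\delta$-replicable. On every table it makes at most $qd$ switches in expectation, and*
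$$
\mathbb E\,\mathrm{Reg}\le\varepsilon G^A+\frac{2C_2\Lambda^5\sqrt T}{\varepsilon\delta}.
$$

## 3 Minimax Expected Regret

Define
$$
\psi(T,\rho)=\min\Big\{\frac{\sqrt T}{\rho^2},\ \frac{T^{3/4}}{\sqrt\rho},\ T\Big\}.
$$

**Theorem 3.1.** *For all $n,T\ge2$ and $\rho\in(0,1]$,*
$$
\psi(T,\rho)\ \lesssim\ \inf\ \sup_{\ell}\ \mathbb E\,\mathrm{Reg}\ \lesssim\ \Lambda^5\,\psi(T,\rho),
$$
*where the infimum is over $\rho$-replicable algorithms with full information.*

**Remark 1.** The first term of $\psi$ is the smallest for $\rho\ge T^{-1/6}$, and the second for $T^{-1/2}\le\rho\le T^{-1/6}$. The first is attained by running Fixed Share with probability $\rho/2$ and Lazy otherwise. The second is attained by Lazy alone, and already improves on $T^{5/6}\rho^{-1/3}$.

**Remark 2.** When replication is required only for identically distributed losses, Ahmadi et al. (2024) achieve $\tilde O(\sqrt T/\rho)$. Theorem 3.1 shows that time-varying distributions are strictly harder.

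## 4 Bandit Feedback

A bandit algorithm must explore poor arms less often as their deficits grow, and two runs must change these rates in the same rounds. We use the following stopping rule for this purpose.

Let $2^{\nu(t)}$ be the largest power of two dividing $t$. An *alarm* has a threshold $\theta$, uniform on $[2,3]$, and receives a nondecreasing input $Y_t$ over an interval of rounds. It rings at the first $t$ with
$$
Z_t:=Y_t+\nu(t)/d\ge\theta .
$$
It can ring only when $Y_t>1$, and it has rung once $Y_t\ge3$. The values of the running maximum of $Z$ are called its *records*.

**Lemma 4.1.** *For a fixed input and $\zeta\le1$, the probability that $\theta$ is within $\zeta$ of a record is at most $8d^2\zeta$.*

With a small absolute constant $c$ and a large one $C_3$, put
$$
\pi=\frac{c\rho}{d^2},\qquad \sigma=C_1\sqrt{\frac{nT\Lambda}{\pi}},\qquad \lambda=\frac{C_3nd^4\sigma}{\rho},
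$$
and let $\pi_m=2^{-m}\pi$ and $\lambda_{i,m}=2^{i+m}\lambda$.

A *probe* is a pair $(m,a)$ with $0\le m\le d$ and $a\in[n]$. Independently across rounds, the seed assigns each label $(m,a)$ with probability $\pi_m/n$, and no label with the remaining probability. Define
$$
\hat\ell^m_t(a)=\frac n{\pi_m}\,\ell_t(a)\,\mathbf 1\{\text{round $t$ has label }(m,a)\}.
$$

**Algorithm Probe.** The algorithm runs in phases $i=0,\dots,d$. Each phase starts with all probes on, fresh alarms, and a fresh copy of $\mathrm{Lazy}(\pi,\rho/(8d+8))$ with horizon $T$. Let $b_t$ be the action proposed by this copy. Let $S_t$ be the set of arms $a$ whose probe $(0,a)$ is on in round $t$.

1. If the label is a probe $(m,a)$ that is on, play $a$. Otherwise play $b_t$.
2. Feed $(\pi/n)\tilde\ell_t$ to Lazy, where $\tilde\ell_t(a)=\hat\ell^0_t(a)$ for $a\in S_t$ and $\tilde\ell_t(a)=1$ otherwise.
3. For each probe that is on, compute
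$$
\hat D^m_t(a)=\hat L^m_t(a)-\min_{b\in S_t}\hat L^0_t(b).
$$
Here $\hat L^m_t$ sums $\hat\ell^m$ from the start of the phase, $\hat D^m$ starts at zero, and an empty minimum is zero.
4. Each such probe has two alarms. Its *stop alarm* has input $\max_{u\le t}\hat D^m_u(a)/(16\lambda_{i,m})$ and turns the probe off for the rest of the phase. Its *restart alarm* has input $\max_{u\le v\le t}\{\hat D^m_u(a)-\hat D^m_v(a)\}/\lambda_{i,m}$ and ends the phase, unless $i=d$. Both maxima are taken within the phase.

**Theorem 4.2.** *For every $\rho\in(0,1]$ there is a $\rho$-replicable bandit algorithm such that, on every table,*
$$
\mathbb E\,\mathrm{Reg}=\tilde O\Big(\big(n^{3/2}\rho^{-1/2}+n\rho^{-3}\big)\sqrt T\Big).
$$

When this bound is nontrivial, the algorithm runs Exp3.S with probability $\rho/2$ and Probe otherwise. The exponent of $T$ is optimal, since the lower bound of Theorem 3.1 also applies to bandits.

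## 5 Regret without Cancellation

The square-root rates above average large positive and negative regrets over the seed. The next result shows that this feature is necessary, and identifies the cost of excluding it. Write $\mathrm{Reg}_+=\max\{\mathrm{Reg},0\}$.

**Theorem 5.1.** *Let $\rho\le10^{-6}$ and $\psi_+=\min\{T^{3/4}/\sqrt\rho,\,T\}$. Over $\rho$-replicable algorithms with full information,*
$$
\psi_+\ \lesssim\ \inf\ \sup_\ell\ \mathbb E\,\mathrm{Reg}_+\ \le\ C(n)\sqrt\Lambda\,\psi_+,
$$
*where $C(n)$ depends only on $n$.*

## 6 Conclusion

We determined the minimax expected regret of replicable prediction with expert advice, in all parameters and up to logarithmic factors. We also showed that the square-root rate in $T$ survives bandit feedback. Two questions remain. The dependence on $n$ and $\rho$ in Theorem 4.2 is not matched by a lower bound. The algorithm behind Theorem 5.1 is analyzed only for fixed $n$, and we do not claim that it is efficient.

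# Supplementary Material

## A Proofs for Results in Section 2

We first record two facts about $e_I$, valid for any fee $F$. If intervals $J_1,\dots,J_k$ partition $I$, restricting an optimal sequence to the pieces gives
$$
e_I(a)\le\sum_ie_{J_i}(a). \tag{2}
$$
If they are merely disjoint subintervals of $I$, follow an optimal sequence on each $J_i$ and play $a$ elsewhere. This adds at most two switches per interval, so
$$
e_I(a)\ge\sum_i\{e_{J_i}(a)-2F\}. \tag{3}
$$

We also need the standard bound for races. Races of $p$ and $p'$ with the same exponentials both output $a$ with probability
$$
\Big(\sum_b\max\Big\{\frac{p(b)}{p(a)},\frac{p'(b)}{p'(a)}\Big\}\Big)^{-1}\ge\frac{\min\{p(a),p'(a)\}}{1+\mathrm{TV}(p,p')}.
$$
Summing over $a$ yields
$$
\mathbb P(\text{the races differ})\le2\,\mathrm{TV}(p,p'). \tag{4}
$$

### A.1 Proof of Lemma 2.1

For a singleton, $e_I\le1<3A$, so $H_I=0$. For a longer dyadic $I$, a family either equals $\{I\}$ or splits between the halves. Hence
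$$
h_I=(e_I-3A-H_{I'}-H_{I''})_+ .
$$
Part 1 follows from (2) and $H_J\ge(e_J-3A)_+$ for dyadic $J$.

The prefix $[t]$ is a disjoint union of at most $d$ maximal dyadic intervals, and each of its dyadic subintervals lies in one of them. So $H_t$ is the sum of their charges, which equals $\sum_{I\subseteq[t]}h_I$. This proves part 2. The same decomposition and (2) give $H_t\ge e_{[t]}-3Ad$, while (3) gives $H_t\le e_{[t]}$. ∎

### A.2 Proof of Theorem 2.2

Write $\Delta=3Ad=\varepsilon K/(4qd)$ and
$$
y_t=K+H_t,\qquad x_t=y_t-y_{t-1}\in[0,\Delta]^n,\qquad z_t(a)=q\log\frac{y_t(a)}{y_{t-1}(a)}\in[0,\varepsilon/4].
$$

*Switches.* Let $W_t=\sum_aw_t(a)$. If $a_t\sim p_t$, a redraw has probability $r_t=1-W_t/W_{t-1}$, and
$$
\mathbb P(a_{t+1}=a)=w_t(a)/W_{t-1}+r_t\,p_{t+1}(a)=p_{t+1}(a).
$$
Thus $a_t\sim p_t$ for all $t$. Let $N$ be the number of redraws. We have $\sum_tr_t\le\log(W_0/W_T)\le q\log(1+T)$, and $z\le2(1-e^{-z})$ on $[0,1]$. Therefore
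$$
\mathbb EN=\sum_tr_t\le qd,\qquad \mathbb E\sum_tz_t(a_t)\le2qd. \tag{5}
$$

*Regret.* Let $\Phi(y)=(\sum_ay(a)^{1-q})^{1/(1-q)}\le\min_ay(a)$. Then $\partial_a\Phi=(\Phi/y(a))^q$. The numbers $(\Phi/y(a))^{q-1}$ sum to one, so Jensen's inequality gives
$$
\sum_a\partial_a\Phi\ge n^{-1/(q-1)}=e^{-\varepsilon/4}.
$$
Hence $\partial_a\Phi(y_{t-1})\ge e^{-\varepsilon/4}p_t(a)$.

On the segment from $y_{t-1}$ to $y_t$, the function $\Phi$ does not decrease, and $y(a)^q$ grows by a factor of at most $e^{\varepsilon/4}$. It follows that
$$
\Phi(y_t)-\Phi(y_{t-1})\ge e^{-\varepsilon/2}\langle p_t,x_t\rangle .
$$
Since $\Phi(y_0)=Ke^{-\varepsilon/4}$ and $\Phi(y_T)\le K+G^A$,
$$
\sum_t\langle p_t,x_t\rangle\le e^{\varepsilon/2}(K+G^A)-K\le G^A+\varepsilon(K+G^A).
$$

By Lemma 2.1, $L_{[t]}(a)-V_{[t]}-H_t(a)\in[0,\Delta]$. Telescoping over each stretch of constant action gives
$$
\sum_t\ell_t(a_t)\le V_{[T]}+\sum_tx_t(a_t)+\Delta(1+N).
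$$
Now $V_{[T]}+G^A=\min_aL_{[T]}(a)$ and $\Delta(1+qd)\le\varepsilon K/2$. So $\mathbb E\,\mathrm{Reg}\le\varepsilon G^A+2\varepsilon K$, as claimed.

*Replicability.* If $\delta\le T^{-1/2}$, then $A\ge T$, all charges vanish and the runs coincide. Assume $\delta>T^{-1/2}$, and mark the second run by primes.

Changing one round changes $H_t(a)$ by at most $2$. It changes $h_I(a)$ by at most $4$, and only if the round lies in $I$. By McDiarmid's inequality and a union bound, there is $\kappa\lesssim\sqrt\Lambda$ such that
$$
|h_I(a)-h'_I(a)|\le\kappa\sqrt{|I|},\qquad |y_t(a)-y'_t(a)|\le\kappa\sqrt T\qquad\text{for all }I,t,a, \tag{6}
$$
except with probability $T^{-2}\le\delta/2$. Fix two tables satisfying (6). The runs can first separate in two ways.

First, both may redraw and obtain different actions. By (6), $|\log w_t-\log w_t'|\le q\kappa\sqrt T/K$, so $\mathrm{TV}(p_{t+1},p'_{t+1})\le2q\kappa\sqrt T/K$. By (4) and (5), this has total probability at most
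$$
\mathrm I_1=4q^2d\kappa\sqrt T/K .
$$

Second, exactly one run may redraw. This has total probability at most
$$
\sum_{t,a}\min\{p_t(a),p'_t(a)\}\,|z_t(a)-z'_t(a)|.
$$
With $x=x_t(a)$ and $y=y_{t-1}(a)$,
$$
|z_t(a)-z_t'(a)|\le q\Big|\frac xy-\frac{x'}{y'}\Big|\le q\Big(\frac xy+\frac{x'}{y'}\Big)\frac{|y-y'|}K+\frac{q|x-x'|}{\max\{y,y'\}}.
$$
Since $qx/y\le2z_t(a)$, (5) and (6) bound the contribution of the first term by $\mathrm I_2=8qd\kappa\sqrt T/K$.

For the second term, call a dyadic $I$ ending at $t$ a *hit* if $h_I(a_t)>0$, and give it weight $\omega_I=1/y_{t-1}(a_t)$. By Lemma 2.1 and (6), the contribution is at most $\mathrm I_3=q\kappa(Q+Q')$, where
$$
Q=\mathbb E\sum_{\text{hits }I}\omega_I\sqrt{|I|}.
$$

Let $\Xi_j$ be the total weight of the hits of length $2^j$. Consider those that end within one maximal stretch of constant action $a$. Discard the first, so that the others lie inside the stretch. Divide the others into consecutive groups of $10d$, and discard an incomplete last group. At most $10d$ hits are discarded, each of weight at most $1/K$.

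Suppose a full group spans the rounds $s+1,\dots,t$. Apply (3) to $[s]$ and the intervals of the group, each of which has $e_I(a)>3A$. This gives $e_{[t]}(a)\ge e_{[s]}(a)-2A+10dA$. Lemma 2.1 then yields $y_t(a)\ge y_s(a)+5dA$. As $5dA\le K$, the weight of the group is at most
$$
\frac{10d}{y_s(a)}\le\frac4A\log\frac{y_t(a)}{y_s(a)}=\frac4{qA}\sum_{u=s+1}^tz_u(a_u).
$$
Summing over groups and stretches and using (5),
$$
\mathbb E\,\Xi_j\le\frac{8d}A+\frac{10d(1+qd)}K\le\frac{10d}A .
$$

Hits of equal length are disjoint, so they satisfy $\sum\omega_I|I|\le T/K$. The Cauchy–Schwarz inequality and $1/\varepsilon\le q$ give
$$
Q\le d\sqrt{\frac TK\cdot\frac{10d}A}\le\frac{11d^{5/2}q\sqrt T}K .
$$
The same bound holds for $Q'$. Consequently,
$$
\mathrm I_1+\mathrm I_2+\mathrm I_3\lesssim\frac{\kappa d^{5/2}q^2\sqrt T}K\lesssim\frac{\Lambda^5\sqrt T}{\varepsilon^2K}=\frac{\delta}{C_2}.
$$
For large $C_2$ the left side is at most $\delta/2$. ∎

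## B Proofs for Results in Section 3

### B.1 Proof of the upper bound in Theorem 3.1

A constant action has regret at most $T$.

Since $G^A\le T$, the algorithm $\mathrm{Lazy}(\varepsilon,\rho)$ with $\varepsilon=T^{-1/4}\rho^{-1/2}$ has expected regret $\lesssim\Lambda^5T^{3/4}/\sqrt\rho$. If this $\varepsilon$ exceeds one, the bound $T$ is already smaller.

For the remaining term, let the seed select Fixed Share with probability $\rho/2$, and $\mathrm{Lazy}(\rho/2,\rho/2)$ otherwise. The mixture is $\rho$-replicable. Put $F=C_1\sqrt{T\Lambda}\le A$, so that $G^A\le G^F$. By (1) and Theorem 2.2,
$$
\mathbb E\,\mathrm{Reg}\le\frac\rho2(F-G^F)+\frac\rho2G^F+\frac{8C_2\Lambda^5\sqrt T}{\rho^2}\lesssim\frac{\Lambda^5\sqrt T}{\rho^2}.\qquad∎
$$

### B.2 Proof of the lower bound in Theorem 3.1

Let $\rho_0=10^{-6}$. Increasing $\rho$ weakens the constraint, and $\psi=T$ for $\rho\le T^{-1/2}$. So we may assume $\rho\ge T^{-1/2}$. If $\rho>\rho_0$, the classical lower bound of order $\sqrt T$ suffices. Assume therefore that $T^{-1/2}\le\rho\le\rho_0$.

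For an integer $1\le M\le\rho\sqrt T$, set
$$
k=\lfloor T/M\rfloor,\qquad B=\frac{\rho_0\sqrt{Mk}}\rho,\qquad\gamma=\frac Bk,\qquad U=B\sqrt M .
$$
Then $k^{-1/2}\le\gamma\le1/2$ and $U\gtrsim\sqrt{MT}/\rho$.

Split the first $Mk$ rounds into $M$ segments of length $k$. Draw $\mu_1,\dots,\mu_M$ independently and uniformly from $[-\gamma,\gamma]$. In segment $i$, let $X_t\in\{\pm1\}$ be independent with mean $\mu_i$. In the leftover rounds, let $X_t=0$. The losses are $\ell_t(a)=(1-(-1)^aX_t)/2$. Writing $s_t=(-1)^{a_t}$,
$$
2\,\mathrm{Reg}=|S|-\sum_ig_i,\qquad S=\sum_tX_t,\qquad g_i=\sum_{t\in\text{segment }i}s_tX_t .
$$
The variable $W=\sum_i\mu_i/\gamma$ has $\mathbb EW^2=M/3$ and $\mathbb EW^4\le M^2/3$. By Jensen's and Hölder's inequalities,
$$
\mathbb E|S|\ge B\,\mathbb E|W|\ge B\,\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac U3. \tag{7}
$$

Introduce a second run with the same seed and biases, and with conditionally independent data. Let $\mathcal F_i$ contain the seed, and the biases and both runs' data before segment $i$. Put $m_i=\mathbb E(g_i\mid\mathcal F_i)$. Let $\delta_i$ be the probability, given $\mathcal F_i$, that the runs differ somewhere in segment $i$. We claim that
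$$
|m_i|\le\min\{B,\ 32B^2\delta_i/\sqrt k\}. \tag{8}
$$

To see this, condition on $\mathcal F_i$, fix $t$ in the segment, and let $f(\mu)=\mathbb P(s_t=1\mid\mu_i=\mu)$. Put $\phi=\min\{f,1-f\}$. Given $\mu_i$, the two runs are independent, so they differ in round $t$ with probability at least $\phi(\mu_i)$. Thus $\delta_i\ge\mathbb E\phi(\mu_i)$. Moreover,
$$
\mathbb E\,s_tX_t=\mathbb E\,\mu_i\{2f(\mu_i)-1\},
$$
which has absolute value at most $\gamma$. There are two cases.

- If $f\ne1/2$ throughout $[-\gamma,\gamma]$, continuity and $\mathbb E\mu_i=0$ give $|\mathbb E\,s_tX_t|\le2\gamma\,\mathbb E\phi(\mu_i)\le2\gamma\delta_i$.
- Otherwise $f$ takes the value $1/2$. The score of $k$ coins has variance $k/(1-\mu^2)$, so $f$ is $\sqrt k$-Lipschitz. Hence $\phi\ge1/4$ on a subinterval of length $1/(4\sqrt k)$, and $\delta_i\ge1/(32\gamma\sqrt k)$.

In both cases $|\mathbb E\,s_tX_t|\le32\gamma^2\sqrt k\,\delta_i$. Summing over the segment proves (8).

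Let $\chi_i$ indicate that the runs agree before segment $i$. Replicability, averaged over the biases, gives $\sum_i\mathbb E\chi_i\delta_i\le\rho$ and $\mathbb E(1-\chi_i)\le\rho$. By (8),
$$
\mathbb E\sum_i\chi_i|m_i|\le32\rho_0U,\qquad\mathbb E\sum_i(1-\chi_i)|m_i|\le\rho\sqrt M\,U. \tag{9}
$$
Choose $M=\lfloor\min\{1/(144\rho^2),\rho\sqrt T\}\rfloor\ge1$. Then (7) and (9) give $2\,\mathbb E\,\mathrm{Reg}\ge U/5\gtrsim\psi(T,\rho)$. Some fixed table has at least this expected regret. ∎

## C Proofs for Results in Section 4

### C.1 Proof of Lemma 4.1

Suppose new records are set at times $t<t'$ with $\nu(t)=\nu(t')$. Some $u$ between them has $\nu(u)>\nu(t)$. Since $Y$ is nondecreasing, $Z_{t'}>Z_u\ge Z_t+1/d$.

Each of the $d$ values of $\nu$ therefore accounts for at most $3d+1\le4d$ records in $[1,4]$. Only these records can be within $\zeta$ of $\theta$, and each is so with probability at most $2\zeta$. ∎

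### C.2 Proof of Theorem 4.2

We may assume $n\Lambda/\pi\le T$, since otherwise a constant action meets the bound.

Let $\mu_t=\mathbb E\ell_t$. The variables $\hat\ell^m_t(a)$ are independent over $t$ with mean $\mu_t(a)$. Their values and second moments are at most $n/\pi_m$. For large $C_1$, Bernstein's inequality shows that the event
$$
\mathcal E=\Big\{\Big|\sum_{t\in I}\big(\hat\ell^m_t(a)-\mu_t(a)\big)\Big|\le2^m\sigma\ \text{ for all intervals $I$ and all }m,a\Big\}
$$
has probability at least $1-T^{-2}$.

*Replicability of Probe.* The *schedule* specifies the phase and the probes that are on in each round. Define the ideal schedule by replacing every $\hat\ell^m_t$ with $\mu_t$ in steps 3 and 4. It is a function of the thresholds alone. On $\mathcal E$, as long as the actual and ideal schedules agree, their alarm inputs differ by at most $\zeta=4\sigma/\lambda$.

For each of the $2n(d+1)^2$ alarms, consider its ideal input when that alarm is silenced. This input is independent of the alarm's own threshold, and it coincides with the ideal input up to and including the ringing time. By Lemma 4.1, with $C_3$ large, no threshold is within $\zeta$ of a record of its silenced input, except with probability $\rho/8$.

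In that case, on $\mathcal E$, the actual and ideal running maxima lie on the same side of each threshold until it is crossed. Induction over the rounds shows that the schedules coincide. Both runs therefore follow the ideal schedule, except with probability $\rho/8+2T^{-2}\le\rho/4$.

Now impose the ideal schedule and condition on the thresholds. The vectors fed to Lazy are then independent over rounds, and we pad each phase with zero vectors. The two runs share their labels, so compare each with a third run that has independent labels and losses but the same Lazy seeds. By Theorem 2.2, all proposals agree except with probability $2(d+1)\rho/(8d+8)=\rho/4$. Equal schedules, proposals and labels give equal actions. Thus Probe is $\rho/2$-replicable.

*Structure of a phase.* From now on fix a table, so that $\mu_t=\ell_t$. Use the fee $\sigma$, and write $G=G^\sigma$. By (3),
$$
G_I\le G+2\sigma\quad\text{for every interval }I. \tag{10}
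$$
Consider phase $i$. Let $L_t$ sum the true losses from its start, and let $D_t(a)=L_t(a)-\min_bL_t(b)$. On $\mathcal E$ the following statements hold.

(a) Every minimizer of $L_t$ lies in $S_t$. Consequently $|\hat D^m_t(a)-D_t(a)|\le2^{m+1}\sigma$.

(b) If $(m,a)$ is on in round $t$, then $D_t(a)\le50\lambda_{i,m}$.

(c) Every phase that occurs satisfies $2^i\lambda\le\lambda+4G+12\sigma$.

We prove (a) by induction on $t$. Let $a\notin S_t$. The probe $(d,a)$ is still on, because its stop input has been at most $(T+2^{d+1}\sigma)/(16\lambda_{i,d})<1$. Let $m\ge1$ be the smallest level at which $a$ has a probe on.

The stop alarm of $(m-1,a)$ has rung, so $D_u(a)\ge8\lambda_{i,m}-2^m\sigma$ for some $u<t$. The restart alarm of $(m,a)$ has not ended the phase, so
$$
D_u(a)-D_{t-1}(a)\le3\lambda_{i,m}+2^{m+2}\sigma .
$$
In phase $d$ this holds anyway, since $\lambda_{d,m}>T$. Hence $D_{t-1}(a)>1$ and $D_t(a)>0$, which proves (a).

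For (b), the stop alarm has not rung before round $t$, so $D_t(a)\le48\lambda_{i,m}+2^{m+1}\sigma+1$.

For (c), suppose phase $i$ ends with a restart. Then $D_u(a)-D_v(a)\ge2^{i-1}\lambda$ for some $a$ and $u<v$. Play a minimizer of $L_u$ through round $u$, and then play $a$ through round $v$. This sequence has one switch and loss $\min_bL_v(b)-\{D_u(a)-D_v(a)\}$. By (10), $G\ge2^{i-1}\lambda-3\sigma$, which gives (c) for phase $i+1$. For phase $0$ it is trivial.

*Regret of the proposals.* The label of round $t$ is independent of $b_t$ and of the past. Hence $\mathbb E\ell_t(b_t)\le\mathbb E\tilde\ell_t(b_t)$. Condition on all labels and thresholds. This fixes the schedule and $\tilde\ell$, and leaves the Lazy seeds independent.

On $\mathcal E$, consider a phase $J$. Each arm belongs to $S_t$ during an initial part of $J$, so $\tilde L_I(a)\ge L_I(a)-\sigma$ for all intervals $I\subseteq J$. By (a), $\min_a\tilde L_J(a)\le\min_aL_J(a)+\sigma$.

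In the units of $\tilde\ell$, Lazy uses the fee $nA/\pi\ge2\sigma$. Its switching benchmark is therefore at least $V_J-\sigma$. Its tracking gain is then at most $G_J+2\sigma\le G+4\sigma$. Theorem 2.2, applied to the table padded with zeros, bounds the conditional expectation of $\sum_{t\in J}\tilde\ell_t(b_t)$ by
$$
\min_aL_J(a)+\sigma+\pi(G+4\sigma)+\tilde O\Big(\frac{n\sqrt T}{\pi^2\rho}\Big).
$$
Outside $\mathcal E$ we have $\sum_t\tilde\ell_t(b_t)\le nT/\pi\le T^2$, which contributes at most one in expectation. Summing over the phases,
$$
\mathbb E\sum_t\ell_t(b_t)-\min_aL_{[T]}(a)\le(d+1)\pi G+\tilde O\Big(\sigma+\frac{n\sqrt T}{\pi^2\rho}\Big). \tag{11}
$$

*Cost of exploration.* Let $J_{i,m,a}$ be the initial part of phase $i$ during which $(m,a)$ is on. Then
$$
\mathbb E\sum_t\{\ell_t(a_t)-\ell_t(b_t)\}=\mathbb E\sum_{i,m,a}\frac{\pi_m}n\sum_{t\in J_{i,m,a}}\{\ell_t(a)-\ell_t(b_t)\}.
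$$
Let $N_i$ count the switches of $b_t$ in phase $i$, so that $\mathbb EN_i=\tilde O(1/\pi)$. On any subinterval $I$ of the phase, $\sum_{t\in I}\ell_t(b_t)\ge V_I-\sigma N_i$.

By (b) and (10), on $\mathcal E$ the innermost sum is at most $50\lambda_{i,m}+G+2\sigma+\sigma N_i$. The complement of $\mathcal E$ again contributes at most one. Using $\pi_m\lambda_{i,m}=\pi2^i\lambda$ and (c), the cost of exploration is at most
$$
C\pi d^2G+\t$$
C\pi d^2G+\tilde O(\pi\lambda+\sigma), \tag{12}
$$
where $C$ is an absolute constant that does not depend on $c$.

*Combining the bounds.* Choose $c$ so small that the coefficients of $G$ in (11) and (12) sum to at most $\rho/2$. Probe then has expected regret at most
$$
\frac\rho2\,G+\tilde O\Big(\big(n^{3/2}\rho^{-1/2}+n\rho^{-3}\big)\sqrt T\Big).
$$
Since $\sigma\ge C_1\sqrt{nT\Lambda}$, (1) shows that Exp3.S has expected regret at most $\sigma-G$. Let the seed select Exp3.S with probability $\rho/2$ and Probe otherwise. The terms in $G$ cancel, and the mixture is $\rho$-replicable. ∎

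## D Proofs for Results in Section 5

### D.1 Proof of the lower bound in Theorem 5.1

If $T^{-1/2}>\rho_0$, then $T$ is bounded and the classical lower bound suffices. Otherwise, as in Appendix B.2, we may assume $T^{-1/2}\le\rho\le\rho_0$. Use the construction given there with $M=\lfloor\rho\sqrt T\rfloor$, so that $U\gtrsim T^{3/4}/\sqrt\rho$.

Let $R=\sum_i\chi_i(g_i-m_i)$, which is a sum of martingale differences. Since $\|g_i\|_2\le B+\sqrt k\le2B$, we have $\mathbb ER=0$ and $\|R\|_2\le2U$. Similarly, $\|S\|_2\le2U$.

When the two runs agree throughout,
$$
2\,\mathrm{Reg}\ge|S|-R-\sum_i\chi_i|m_i| .
$$
They disagree with probability at most $\rho$. By (7), (9) and the Cauchy–Schwarz inequality,
$$
2\,\mathbb E\,\mathrm{Reg}_+\ge\frac U3-4\sqrt\rho\,U-32\rho_0U\ge\frac U5 .
$$
The same bound holds for some fixed table. ∎

### D.2 Proof of the upper bound in Theorem 5.1

In this proof, constants may depend on $n$. Let $B=\lceil C\Lambda\sqrt T/\rho\rceil$ with $C$ large. If $B>T$, a constant action meets the bound. Otherwise split time into $M=\lceil T/B\rceil$ consecutive blocks $I_j$ of length at most $B$.

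*Construction.* Consider first an auxiliary process. Let $y_j=L_{I_j}+Bg_j$, where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^n$. Put
$$
\alpha_1=1,\qquad \alpha_{j+1}=\arg\min_a\sum_{i\le j}y_i(a).
$$
Let $P_\ell$ be the law of $\alpha=(\alpha_1,\dots,\alpha_M)$ for the table $\ell$.

The algorithm plays one action throughout each block. It chooses this action by racing $P_\ell(\alpha_j=\cdot\mid\alpha_1,\dots,\alpha_{j-1})$, evaluated at its own earlier choices. This conditional law depends only on the losses in earlier blocks. The algorithm is therefore online, and its block actions have law $P_\ell$.

*Regret.* For $j\ge2$, the event $\alpha_{j+1}\ne\alpha_j$ requires
$$
\Big|\sum_{i<j}\{y_i(a)-y_i(b)\}\Big|\le2\|y_j\|_\infty\quad\text{for some }a\ne b .
$$
Each such sum is Gaussian with variance $2(j-1)B^2$ and is independent of $y_j$. Bounding its density gives
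$$
\mathbb P(\alpha_{j+1}\ne\alpha_j)\lesssim\frac1{\sqrt j},\qquad \mathbb E\big[\|y_j\|_\infty\mathbf 1\{\alpha_{j+1}\ne\alpha_j\}\big]\lesssim\frac B{\sqrt j}. \tag{13}
$$
Both bounds are immediate for $j=1$.

Let $a^*$ be a best fixed action for $\ell$. Induction on the number of blocks shows that $\sum_jy_j(\alpha_{j+1})\le\min_a\sum_jy_j(a)$. Hence
$$
\mathrm{Reg}\le B\sum_j\{g_j(a^*)-g_j(\alpha_j)\}+2\sum_j\|y_j\|_\infty\mathbf 1\{\alpha_{j+1}\ne\alpha_j\}.
$$
The first sum is a martingale with variance at most $2M$. Together with (13), this gives
$$
\mathbb E\,\mathrm{Reg}_+\lesssim B\sqrt M\lesssim\sqrt{BT}\lesssim\sqrt\Lambda\,T^{3/4}/\sqrt\rho .
$$

*Information carried by the actions.* For a fixed table, let $m_j=\mathbb E(g_j\mid\alpha)$. For a standard Gaussian vector $g$, an event $E$ and $v=\mathbb E(g\mid E)$, Jensen's inequality gives $e^{\|v\|^2}\le e^{\|v\|^2/2}/\mathbb P(E)$. Apply this to each value of $\alpha$, and write $\mathsf H$ for Shannon entropy. By (13) and Fano's inequality,
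$$
\sum_j\mathbb E\|m_j\|^2\le2\,\mathsf H(\alpha)\le2\sum_{j<M}\mathsf H(\alpha_{j+1}\mid\alpha_j)\lesssim\Lambda\sqrt M. \tag{14}
$$

Suppose $\ell'$ differs from $\ell$ only in a round $t\in I_j$. Put $u=(\ell'_t-\ell_t)/B$, so that $\|u\|^2\le n/B^2\le1$. The likelihood ratio of $P_{\ell'}$ to $P_\ell$ is $\mathbb E(e^{\langle u,g_j\rangle-\|u\|^2/2}\mid\alpha)$. Separating its linear term gives
$$
\mathrm{KL}(P_{\ell'}\|P_\ell)\le\chi^2(P_{\ell'}\|P_\ell)\le2\|u\|^2\,\mathbb E\|m_j\|^2+2\big(e^{\|u\|^2}-1-\|u\|^2\big).
$$

Now let $\ell$ have independent rounds, and put $\bar P=\mathbb EP_\ell$. By independence, the mutual information satisfies $\mathsf I(\ell;\alpha)\le\sum_t\mathsf I(\ell_t;\alpha\mid\ell_{-t})$. By convexity, the $t$-th term is at most the expectation of the preceding bound, with round $t$ resampled. Using (14) and $B\ge\sqrt T$,
$$
\mathcal I:=\mathbb E\,\mathrm{KL}(P_\ell\|\bar P)=\mathsf I(\ell;\alpha)\lesssim\frac{\Lambda\sqrt M}B+\frac T{B^4}\lesssim\frac{\Lambda\sqrt M}B. \tag{15}
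$$

*Replicability.* Let $p$ and $\bar p$ be distributions on $[n]$, and let $r=1-p(a_0)$ for some action $a_0$. Put $h^2=\sum_a\big(\sqrt{p(a)}-\sqrt{\bar p(a)}\big)^2\le\mathrm{KL}(p\|\bar p)$. The Cauchy–Schwarz inequality gives
$$
\mathrm{TV}(p,\bar p)\le\sum_{a\ne a_0}|p(a)-\bar p(a)|\le2\sqrt r\,h+h^2. \tag{16}
$$

Define a reference sequence by racing the conditional laws of $\bar P$ with the algorithm's seed. This sequence does not depend on the sampled table. In each block, apply (4) and (16) to the conditional laws of $P_\ell$ and $\bar P$ given the algorithm's history, taking $a_0$ to be its previous action.

By (13), the expected sum of the values $r$ is $\lesssim\sqrt M$. By the chain rule, the expected sum of the conditional divergences is $\mathcal I$. The Cauchy–Schwarz inequality and (15) show that the algorithm ever departs from the reference sequence with probability
$$
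\lesssim\big(\sqrt M\,\mathcal I\big)^{1/2}+\mathcal I\lesssim\frac{\Lambda\sqrt T}B\le\frac\rho C .
$$
For large $C$ this probability is at most $\rho/2$. Both runs share the same reference sequence, so the algorithm is $\rho$-replicable. ∎
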